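\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,hyperref}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{Large deviations of the leading principal component of discrete-time non-normal random recurrent dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A principal component that stands apart from the rest of a covariance spectrum is often read as the signature of a slow dynamical mode. We test this reading for a noise-driven linear network in discrete time, with $N$ neurons and independent real Gaussian weights of variance $g/N$, as $N\to\infty$ at fixed $0<g<1$. Starting from an exact finite-$N$ formula for the law of the stationary covariance, we prove a large deviation principle for its largest eigenvalue, with an explicit rate function. A network conditioned to have an unusually large top eigenvalue falls into one of three regimes. Just above the spectral edge, the leading principal component is temporally white. Past a first threshold it acquires a geometrically decaying autocorrelation, although no eigenvalue of the weight matrix has left the disk of the circular law. Only past a second threshold does an eigenvalue leave the disk. Above the first threshold the rate function is elementary, and we also obtain the prefactor of the tail probability. As a by-product, the upper edge of the limiting covariance spectrum lies within distance one of $1/(1-g+g\log g)$.
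\end{abstract}

\maketitle

\section{Introduction}

Let $N$ neurons evolve according to
\begin{equation}
x_{t+1}=Jx_t+\xi_t ,
\end{equation}
where the $\xi_t$ are independent standard Gaussian vectors. The weights $J_{ij}\sim\mathcal N(0,g/N)$ are independent and are drawn once, and the gain $0<g<1$ is fixed. If $J$ is stable, meaning that its spectral radius is below one, the stationary covariance is
\begin{equation}\label{eq:lyap}
\Sigma=1+J\Sigma J^\top=\sum_{k\ge0}J^k(J^\top)^k .
\end{equation}
We write $\Lambda=\Lambda(J)$ for the largest eigenvalue of $\Sigma$ and $v$ for a corresponding unit eigenvector, and put $\Lambda=\infty$ if $J$ is not stable. The leading principal component $v^\top x_t$ has variance $\Lambda$, and its autocorrelation at lag $k$ is $v^\top J^kv$.

Random networks serve as a baseline for measured principal component spectra \cite{hu}, which raises the following question. How unlikely is such a network to produce a dominant principal component by chance, and what does it look like when it does? For normal $J$, the variance $\Lambda$ is a function of the spectral radius, so a dominant component and a slowly decaying eigenmode are the same thing. A non-normal network can also amplify noise transiently, without a slow eigenmode \cite{murphy,hennequin}. It is not obvious which mechanism is the more probable.

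The typical spectrum of $\Sigma$ was determined by Zavatone-Veth \cite{zv}. It converges to that of $\sigma=\sum_kc^k(c^*)^k$, where $c$ is a circular element with $\tau(cc^*)=g$, and $\Lambda\to\lambda_+=\|\sigma\|$. The generating function $F(z)=\tau[(1-z\sigma)^{-1}]$ satisfies
\begin{equation}\label{eq:F}
(1-z)F(z)=F(gzF(z))
\end{equation}
near $z=0$, as a consequence of the gauge symmetry $c\mapsto e^{i\phi}c$. That work locates $\lambda_+$, under a regularity assumption, as a critical value of
\begin{equation}
K(w)=1+gF(w)/w .
\end{equation}
Feng \cite{feng} has since found the typical near-critical spectrum in continuous time. As for rare events, upper-tail rates are known for the spectral radius of Ginibre matrices \cite{blo}, and complex Ginibre matrices conditioned on an outlier are studied in \cite{dft}. Guionnet, Husson, and Reker \cite{ghr} treat the largest eigenvalue of a polynomial in Gaussian matrices, with rates expressed through variational problems. The matrix $\Sigma$ is not a polynomial in $J$, and the probability that its series diverges is on the same exponential scale as the events we study.

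Our answer has three parts. Throughout, for a level $\lambda>\lambda_+$, we abbreviate
\begin{equation}
z=1/\lambda,\qquad y=gF(z).
\end{equation}
We will see that $y<1$. With $x_+=\max(x,0)$, define
\begin{equation}\label{eq:rho}
\rho(\lambda)=\Big(1-\frac{z}{1-y}\Big)_+^{1/2}.
\end{equation}
There are unique thresholds $\lambda_+<\lambda_c<\lambda_o<\infty$ such that $z+y=1$ at $\lambda_c$ and $\rho=\sqrt g$ at $\lambda_o$. The function $\rho$ vanishes up to $\lambda_c$, and then increases strictly towards one.

\textbf{Result 1 (rate function).} The variable $\Lambda$ satisfies a large deviation principle on $[1,\infty]$ with speed $N$. The rate function is infinite below $\lambda_+$, and above it is
\begin{equation}\label{eq:I}
I(\lambda)=\frac1{2g}\int_0^{1/\lambda}\big(\lambda-K(w)\big)_+\,dw,\qquad \lambda_+\le\lambda<\infty .
\end{equation}
For $\lambda_c\le\lambda\le\infty$ it equals
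\begin{equation}\label{eq:I0}
I_0(\lambda)=\frac1{2g}\Big(1-g+g\log g-\frac1\lambda\Big).
\end{equation}
In particular, $N^{-1}\log\Prob(\Lambda\ge\lambda)\to-I(\lambda)$ for every finite $\lambda>\lambda_+$. At $\lambda_c$ the first derivative of $I$ is continuous and the second jumps.

\textbf{Result 2 (the conditioned network).} Fix $\lambda_+<\lambda<\infty$ and condition on $\Lambda\ge\lambda$. Then, in probability, $\Lambda\to\lambda$ and the second eigenvalue of $\Sigma$ tends to $\lambda_+$. With a uniformly distributed random sign $s$,
\begin{equation}\label{eq:auto}
v^\top J^kv-(s\rho(\lambda))^k\to0\qquad\text{for every }k\ge1 .
\end{equation}
If $\lambda\le\lambda_o$, all eigenvalues of $J$ have modulus at most $\sqrt g+o(1)$. If $\lambda>\lambda_o$, the same holds with exactly one exception, a simple real eigenvalue at $s\rho(\lambda)+o(1)$.

\textbf{Result 3 (prefactor).} For fixed $\lambda_c<\lambda<\infty$,
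\begin{equation}\label{eq:sharp}
\Prob(\Lambda\ge\lambda)=\frac{g+o(1)}{\sqrt{\pi N}\,(1-y)\,\rho(\lambda)}\;e^{-NI_0(\lambda)} .
\end{equation}

Thus an outlying variance, a temporal correlation, and an outlying eigenvalue of $J$ appear at three different levels. We are not aware of earlier results of this kind for $\Sigma$. Section~\ref{sec:exact} derives an exact formula for the law of $\Lambda$. Section~\ref{sec:edge} constructs the thresholds, and shows along the way that
\begin{equation}\label{eq:edge}
\lambda_c-1<\lambda_+<\frac1{1-g+g\log g}<\lambda_c .
\end{equation}
Section~\ref{sec:rate} proves Result 1, and Section~\ref{sec:cond} proves Results 2 and 3. The concentration estimates they need are in Appendix~\ref{app}.

\section{Derivation of the finite-size law}\label{sec:exact}

We use the covariance itself as a coordinate on the space of networks. If $J$ is stable and invertible, then \eqref{eq:lyap} says that
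\begin{equation}\label{eq:param}
J=(\Sigma-1)^{1/2}\,U\,\Sigma^{-1/2}
\end{equation}
for a unique orthogonal $U$. Conversely, for any $\Sigma\succ1$ and orthogonal $U$, this matrix solves \eqref{eq:lyap}, and it is stable because it is similar to the strict contraction $(1-\Sigma^{-1})^{1/2}U$. Parametrizations of this type are used to enforce stationarity in vector autoregressions \cite{ak,rml}.

To find the Jacobian, let $D(J)$ be the determinant of $S\mapsto S-JSJ^\top$ on symmetric matrices. For stable $J$,
\begin{equation}\label{eq:D}
\log D(J)=-\sum_{k\ge1}\frac{(\tr J^k)^2+\tr J^{2k}}{2k}.
\end{equation}
For $S\succ0$ put $Z=S-JSJ^\top$. At fixed $J$ we have $dZ=D(J)\,dS$. At fixed $S$, the polar decomposition $JS^{1/2}=(S-Z)^{1/2}U$ gives \cite[Sec.~2.1]{muirhead}
\[
dJ=\gamma_N\det S^{-N/2}\det(S-Z)^{-1/2}\,dZ\,dU,\qquad \gamma_N=\prod_{j=1}^N\frac{\pi^{j/2}}{\Gamma(j/2)},
\]
where $dU$ is Haar probability measure. Together these give the Jacobian of $(S,U,Z)\mapsto(J,Z)$. Since $Z$ is a coordinate on both sides, we may fix $Z=1$ and obtain
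\begin{equation}\label{eq:jac}
dJ=\gamma_N\,D(J)\det\Sigma^{-N/2}\det(\Sigma-1)^{-1/2}\,d\Sigma\,dU .
\end{equation}

Next we split off the top eigenvalue and compare with a system of size $n=N-1$, as is done for invariant ensembles \cite{bdg}. All our observables are unchanged by orthogonal conjugation of $J$. We may therefore take $v=e_1$ and $\Sigma=\lambda\oplus\Sigma'$ with $\Sigma'\prec\lambda$. Set
\[
P=\lambda-\Sigma',\qquad Q=\Sigma'^{-1}-z=zP\Sigma'^{-1}.
\]
Integrating over the direction of $v$ replaces $d\Sigma$ by $\pi^{N/2}\Gamma(N/2)^{-1}\det P\,d\lambda\,d\Sigma'$.

Write the first column of $U$ as $(s\sqrt{1-|u|^2},u)$. The sign $s$ is uniform, and $u$ has density $\pi^{-N/2}\Gamma(N/2)(1-|u|^2)^{-1/2}$ on the unit ball of $\mathbb R^n$. The lower right block of $U$ satisfies $U_{22}U_{22}^\top=1-uu^\top$, so there is a unique $U'\in O(n)$ with
\begin{equation}\label{eq:Uprime}
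P^{1/2}U_{22}=\tilde P^{1/2}U',\qquad \tilde P=P^{1/2}(1-uu^\top)P^{1/2}.
\end{equation}
Multiplying $U$ on the right by $1\oplus O$ fixes $(s,u)$ and sends $U'$ to $U'O$. Hence, under $dU$, the matrix $U'$ is Haar distributed and independent of $(s,u)$, and $(s,u,U')$ determines $U$. The pair $(\Sigma',U')$ defines through \eqref{eq:param} a smaller network $J'$, whose stationary covariance is exactly $\Sigma'$.

With the choice \eqref{eq:Uprime}, the Gaussian weight factorizes. Expanding $\tr JJ^\top=\tr[(\Sigma-1)U\Sigma^{-1}U^\top]$ gives
\[
\tr JJ^\top=N(1-z)+(\lambda-1)\tr Q-z\tr P-\tr(\tilde PU'QU'^\top).
\]
The same formula holds for $J'$, with $n$ in place of $N$ and $P$ in place of $\tilde P$. Therefore
\begin{equation}\label{eq:M}
\tr JJ^\top=\tr J'J'^\top+1-z+g\,u^\top M^{-1}u,\qquad M^{-1}=g^{-1}P^{1/2}U'QU'^\top P^{1/2}.
\end{equation}
The normalizing constant of the Gaussian factor in $u$ is
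\[
\int_{\mathbb R^n} e^{-Nu^\top M^{-1}u/2}\,du=(2\pi g\lambda/N)^{n/2}\,\frac{\det\Sigma'^{1/2}}{\det P}.
\]
We now apply \eqref{eq:jac} in size $n$ to return from $(\Sigma',U')$ to $J'$. Every determinant other than $D$ cancels. For any conjugation-invariant $f\ge0$ we are left with the exact identity
\begin{equation}\label{eq:exact}
\frac{\E[f(J);\Lambda\in d\lambda]}{d\lambda}=\frac{(N/2g)^{N/2}}{\Gamma(N/2)}\,\frac{e^{-N(1-z)/2g}}{\sqrt{\lambda(\lambda-1)}}\;\E_0\!\left[f(J)\,\frac{D(J)}{D(J')}\,\frac{\mathbf 1\{\Lambda(J')<\lambda,\ |u|<1\}}{\sqrt{1-|u|^2}}\right].
\end{equation}
Under the law $\Prob_0$, the $n\times n$ matrix $J'$ has independent $\mathcal N(0,g/N)$ entries, $u\sim\mathcal N(0,M/N)$ given $J'$, and $s$ is an independent sign. (If $\Lambda(J')\ge\lambda$, we set $u=0$.) By Stirling's formula,
\begin{equation}\label{eq:stirling}
\frac{(N/2g)^{N/2}}{\Gamma(N/2)}\,e^{-N(1-z)/2g}=(1+o(1))\sqrt{\frac N{4\pi}}\;e^{-NI_0(\lambda)} .
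\end{equation}
This is the origin of the elementary rate. The transition at $\lambda_c$ will occur where the constraint $|u|<1$ ceases to be typical.

We record how $J$ is related to $J'$. Put
\[
A=U'(1-\Sigma'^{-1})^{1/2},\qquad B_0=\sqrt{1-z}\oplus A,\qquad V=U(1\oplus U'^\top),\qquad B=B_0V .
\]
Then $A$ is similar to $J'$, and $B$ is similar to $J$ by a block-diagonal matrix, so that $v^\top J^kv=(B^k)_{11}$. The orthogonal matrix $V$ has the same first column as $U$, and its lower right block is $P^{-1/2}\tilde P^{1/2}=1-E$. The integral representation of the square root and the Sherman--Morrison formula give
\begin{equation}\label{eq:E}
E=\frac1\pi\int_0^\infty\frac{(P+t)^{-1}u\,u^\top P^{1/2}(P+t)^{-1}}{1-u^\top P(P+t)^{-1}u}\,\sqrt t\,dt .
\end{equation}
The denominator is at least $t/(\lambda+t)$, uniformly in $|u|<1$.

\section{Spectral edge, thresholds, and the critical limit}\label{sec:edge}

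Let $z_+=1/\lambda_+$. The function $y=gF(z)$ increases on $(0,z_+)$, starting from $g$. As long as $y<1$, equation \eqref{eq:F} persists by analytic continuation. If $y$ reached one at some $z\le z_+$, continuity would give $(1-z)/g=1/g$, which is absurd. Thus $y<1$ up to and including $z_+$, and $w_+=gz_+F(z_+)$ lies strictly below $z_+$.

Equation \eqref{eq:F} states that $K(zy)=\lambda$, so $K$ decreases from $\infty$ to $\lambda_+$ on $(0,w_+]$. If $K'(w_+)$ were nonzero, we could invert $K$ and continue $F$ analytically through $z_+$. Pringsheim's theorem forbids this, so $K'(w_+)=0$. Moreover, $K(w)=1+g/w+g\tau[\sigma(1-w\sigma)^{-1}]$ is strictly convex on $(0,z_+)$. Hence $\lambda_+$ is its strict minimum there, which confirms the description of the edge in \cite{zv}.

The difference $K(z)-1/z=(z+y-1)/z$ is negative at $w_+$ and positive at $z_+$, and $z+y$ is increasing. There is therefore a unique $z_c=1/\lambda_c$ in $(w_+,z_+)$ at which $z+y=1$. The stated properties of $\rho$ and $\lambda_o$ follow because $z/(1-y)$ is strictly increasing in $z$ and vanishes at zero.

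The functional equation also has an integrated form:
\begin{equation}\label{eq:area}
\frac1{2g}\int_{zy}^{z}\big(\lambda-K(w)\big)\,dw=I_0(\lambda),\qquad\lambda\ge\lambda_+ .
\end{equation}
Indeed, \eqref{eq:area} is equivalent to
\begin{equation}\label{eq:area2}
\int_{zy}^z\frac{F(w)}w\,dw=1-\log g-(1-z)F(z).
\end{equation}
Both sides tend to $-\log g$ as $z\to0$, and by \eqref{eq:F} both have derivative $F-(1-z)F'$.

If $\lambda\ge\lambda_c$, then $K(z)\le\lambda$, so \eqref{eq:I} and \eqref{eq:area} give $I=I_0$. If $\lambda_+<\lambda<\lambda_c$, the equation $K(w)=\lambda$ has two roots $a=zy<b<z_c<z$, and
\begin{equation}\label{eq:Iprime}
I'(\lambda)=\frac{b-a}{2g},\qquad I_0'(\lambda)=\frac{z^2}{2g}.
\end{equation}
At $\lambda_c$ we have $b-a=z(1-y)=z^2$, so $I'$ is continuous. The second derivative jumps there from $[1/K'(b)-1/K'(a)]/2g>0$ to $-z^3/g<0$. In particular, $I$ increases continuously and strictly from $I(\lambda_+)=0$.

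Equation \eqref{eq:area} shows that $I_0(\lambda_+)<0<I_0(\lambda_c)$, which gives the last two inequalities in \eqref{eq:edge}. The first follows from $z_c>w_+>z_+\,gF(z_c)=z_+(1-z_c)$.

Finally, let $\delta=1-g\downarrow0$, after the limit $N\to\infty$. By \eqref{eq:edge}, both $\lambda_+$ and $\lambda_c$ equal
\[
\frac2{\delta^2}-\frac2{3\delta}+O(1),
\]
whose leading term was found from a scaling ansatz in \cite{zv}. To locate $\lambda_o$, write $\psi(x)=1-x+x\log x$. Bounding $F(w)$ in \eqref{eq:area2} between $(1-z)F(z)$ and $F(z)$ yields $zy\le\psi(g)-\psi(y)\le z$. Since $0<1-y<\delta$ and $z=O(\delta^2)$, it follows that $(1-y)^2=\delta^2-2z+O(\delta^3)$. At $\lambda_o$ we have $z=\delta(1-y)$, and so
\begin{equation}\label{eq:lambdao}
\lambda_o\sim(1+\sqrt2)/\delta^2 .
\end{equation}

\section{Derivation of the rate function}\label{sec:rate}

We must find the cost of the constraint $|u|<1$ in \eqref{eq:exact}. Since $U'^\top PU'=\lambda-1-\Sigma'^{1/2}J'^\top J'\Sigma'^{1/2}$, the matrix $M^{-1}$ has the same eigenvalues as
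\begin{equation}\label{eq:iso}
g^{-1}(1-z\Sigma')\big[(\lambda-1)\Sigma'^{-1}-J'^\top J'\big].
\end{equation}
For $\theta\ge0$, put $M_\theta=(M^{-1}+\theta)^{-1}$ and $H_\theta=(\lambda-1)\sigma^{-1}+g\theta(1-z\sigma)^{-1}$. The limiting spectrum of $M$ is that of the operator $m$ defined by
\[
m^{-1}+\theta=g^{-1}(1-z\sigma)^{1/2}(H_\theta-c^*c)(1-z\sigma)^{1/2}.
\]
Here $H_0-c^*c$ is positive and invertible, because $\sigma^{1/2}c^*c\,\sigma^{1/2}$ has the same law as $c\sigma c^*=\sigma-1$. For the same reason,
\begin{equation}\label{eq:G}
\tau[\sigma^{-1}(H_0-c^*c)^{-1}]=\tau[(\lambda-\sigma)^{-1}]=zy/g .
\end{equation}
Define
\begin{equation}
h(\theta)=\tau[(m^{-1}+\theta)^{-1}],\qquad R(\lambda)=\tfrac12\max_{\theta\ge0}\big\{\tau[\log(1+\theta m)]-\theta\big\}.
\end{equation}
The function $h$ decreases strictly to zero. The maximizer $\theta_*$ is zero if $h(0)\le1$, and otherwise solves $h(\theta_*)=1$.

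Fix $\lambda_+<\lambda_1<\lambda_2<\lambda_3<\infty$. Let $r$ be the number of eigenvalues of $\Sigma'$ above $\lambda_1$, and truncate the weight in \eqref{eq:exact} to
\[
\W=\frac{D(J)}{D(J')}\,\frac{\mathbf 1\{\Lambda(J')<\lambda,\ |u|<1,\ r\le\sqrt N\}}{\sqrt{1-|u|^2}} .
\]
Below, $N$ is large and $C$ denotes constants independent of $N$. Strong convergence means convergence of the normalized trace and of the norm of every polynomial. Appendix~\ref{app} proves the following.

\textbf{Lemma.} \emph{(a) The truncation changes the probability of any event contained in $\{\lambda_2\le\Lambda\le\lambda_3\}$ by at most $e^{-N^{3/2}/C}$. For fixed $\epsilon>0$ and $\lambda>\lambda_++\epsilon$,}
\[
\Prob(\Lambda\le\lambda_+-\epsilon)\le e^{-N^2/C},\qquad \Prob(\Lambda>\lambda)\le\Prob(\lambda-\epsilon<\Lambda\le\lambda).
\]
\emph{In the remaining parts, the level may depend on $N$, provided it converges to $\lambda$ within $[\lambda_2,\lambda_3]$.}

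\emph{(b) $N^{-1}\log\E_0\W\to-R(\lambda)$.}

\emph{(c) Under the weighted law $\W\,d\Prob_0/\E_0\W$, the following hold in probability. The pair $(J',\Sigma')$ converges strongly to $(c,\sigma)$, and $u^\top Xu-N^{-1}\tr(M_{\theta_*}X)\to0$ for any matrices $X=X(J')$ of bounded norm.}

\emph{(d) If $h(0)<1$, then (c) also holds under $\Prob_0$. Under that law $\W$ is uniformly integrable and $\sup_k|\tr J'^k|/k$ is bounded in probability.}

It remains to compute $R$. The key fact is that $\sigma$ is free from $c^*c$, although it is not free from $c$. This follows from a standard argument for $R$-diagonal operators \cite{hl}. Write $c=\upsilon|c|$, with $\upsilon$ a Haar unitary free from $|c|$. The operators $c_j=\upsilon^j|c|\upsilon^{-j}$, $j\ge0$, are then free. We have $c^*c=c_0^2$, while $c^k(c^*)^k=c_1\cdots c_kc_k\cdots c_1$ involves only $j\ge1$.

We can therefore apply subordination \cite[Thm.~3.1]{biane}. For $\zeta$ in the upper half-plane, the conditional expectation of $(H_\theta-c^*c-\zeta)^{-1}$ onto the algebra of $\sigma$ equals $(H_\theta-\omega)^{-1}$ for a scalar $\omega$. Since $c^*c$ has $R$-transform $g/(1-gx)$, this scalar obeys $(\omega-\zeta)(1-g\tau[(H_\theta-\omega)^{-1}])=g$ \cite{ms}. As $\zeta\to0$, the conditional expectation converges in norm to a positive invertible operator. We obtain a real $\omega$, with $H_\theta-\omega$ positive and invertible, such that
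\begin{equation}\label{eq:sub}
\tau[f(\sigma)(H_\theta-c^*c)^{-1}]=\tau[f(\sigma)(H_\theta-\omega)^{-1}],\qquad \omega=g\,\tau[H_\theta(H_\theta-\omega)^{-1}].
\end{equation}
Put $\kappa=(\lambda-1)/g$, $\beta=\omega z/(\lambda-1)$, and $\alpha=z+\beta/z-\theta/\kappa$. Then
\[
H_\theta-\omega=\frac{(\lambda-1)\,p(\sigma)}{\sigma(1-z\sigma)},\qquad p(x)=1-\alpha x+\beta x^2 ,
\]
and $p>0$ on the spectrum of $\sigma$. In terms of the positive functional $L(f)=\tau[f(\sigma)/p(\sigma)]$, equation \eqref{eq:sub} gives
\begin{equation}\label{eq:L}
h(\theta)=L(x)/\kappa,\qquad \kappa\beta/z=L(1)+(\beta/z-\alpha)L(x).
\end{equation}

At $\theta=0$, equations \eqref{eq:G} and \eqref{eq:sub} give $\omega=(\lambda-1)zy$, so $p(x)=(1-zx)(1-zyx)$. By partial fractions and \eqref{eq:F},
\begin{equation}\label{eq:h0}
h(0)=\frac{F(z)-F(zy)}{\kappa\,(z-zy)}=\frac{zy}{(1-z)(1-y)} .
\end{equation}
This is at most one exactly when $z+y\le1$. Thus $R=0$ for $\lambda\ge\lambda_c$.

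For $\lambda<\lambda_c$, take $\theta=\theta_*$. Then \eqref{eq:L} reads $L(x)=\kappa$ and $L(1)=\kappa\alpha$. For $0<w<z_+$, apply $L$ to the identity
\[
\frac{p(x)}{1-wx}=1+(w-\alpha)x+(w^2-\alpha w+\beta)\frac{x^2}{1-wx}.
\]
The result is
\begin{equation}\label{eq:key}
F(w)-\kappa w=(w^2-\alpha w+\beta)\,L\Big(\frac{x^2}{1-wx}\Big).
\end{equation}
The left side vanishes at the two roots $a,b$ of $K(w)=\lambda$, and the last factor is positive. Hence $\alpha=a+b$.

We now differentiate $R$ in $\lambda$. The maximizer is smooth by the implicit function theorem, so we may hold it fixed. We have
\[
\tau[\log(1+\theta m)]=\tau[\log(H_\theta-c^*c)]-\tau[\log(H_0-c^*c)],
\]
since both sides vanish at $\theta=0$ and have $\theta$-derivative $h$. By \eqref{eq:G}, the $\lambda$-derivative of the last trace is $a/g$. For the other trace, use $\partial_\lambda H_\theta=\sigma^{-1}-g\theta z^2\sigma(1-z\sigma)^{-2}$, the relation $z\theta/\kappa=z^2-\alpha z+\beta$, and \eqref{eq:key} at $w=z$. Its derivative is
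\[
\frac{L(1-zx)}{\lambda-1}-\frac{\theta z^2}{\kappa}L\Big(\frac{x^2}{1-zx}\Big)=\frac{a+b-z}g-z\,[F(z)-\kappa z]=\frac{b-z^2}g .
\]
Thus $R'=(b-a-z^2)/2g$, which equals $I'-I_0'$ by \eqref{eq:Iprime}. Both $R$ and $I-I_0$ are continuous and vanish at $\lambda_c$. We conclude that $I_0+R=I$ on all of $(\lambda_+,\infty)$.

By \eqref{eq:exact}, \eqref{eq:stirling}, and part (b), the truncated density of $\Lambda$ is $e^{-NI(\lambda)+o(N)}$, uniformly on $[\lambda_2,\lambda_3]$. Since $I$ is increasing, part (a) shows that every interval $[\lambda,\lambda']$ with $\lambda_+<\lambda<\lambda'\le\infty$ has probability $e^{-NI(\lambda)+o(N)}$. Neighborhoods of $\lambda_+$ have probability tending to one, and lower values are superexponentially rare. These local estimates on the compact space $[1,\infty]$ prove Result 1.

\section{Conditioned dynamics and the loss of gauge symmetry}\label{sec:cond}

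Because $I$ is strictly increasing, conditioning on $\Lambda\ge\lambda$ forces $\Lambda\to\lambda$. Up to a vanishing error, the conditioned law is then a mixture of the weighted laws of part (c), at levels tending to $\lambda$. It suffices to prove Result 2 under these laws. We use only the conclusions of (c), and all limits below are in probability.

The second eigenvalue of $\Sigma$ is $\|\Sigma'\|\to\lambda_+$. Thus $r=0$, and $P^{-1}$ and $M$ are bounded, with probability tending to one. Also $|u|^2\to h(\theta_*)=\min(1,h(0))$. By \eqref{eq:h0},
\begin{equation}\label{eq:J11}
J_{11}=s\sqrt{(1-z)(1-|u|^2)}=s\rho(\lambda)+o(1).
\end{equation}
The sign is uniform because $J\mapsto-J$ preserves both $\Sigma$ and the Gaussian law.

We next show that activity which leaves the direction $v$ does not come back. For continuous $f_1,f_2$ and $k\ge1$, we claim that
\begin{equation}\label{eq:gauge}
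u^\top f_1(\Sigma')A^kf_2(\Sigma')\,u\to0 .
\end{equation}
By (c), it is enough to consider the normalized trace of $M_{\theta_*}f_1(\Sigma')A^kf_2(\Sigma')$. The operator $\sigma-1\succeq cc^*$ has no kernel. Hence $U'$ is approximated in normalized Frobenius norm by the contractions $(\Sigma'-1+\epsilon)^{-1/2}J'\Sigma'^{1/2}$, as $N\to\infty$ and then $\epsilon\to0$. It follows that $(U',\Sigma')$ converges in $*$-moments to the pair formed by the polar part of $c\sigma^{1/2}$ and by $\sigma$. We now use the gauge argument of \cite{zv}. The map $c\mapsto e^{i\phi}c$ preserves all traces, fixes $\sigma$, and multiplies this polar part by $e^{i\phi}$. By \eqref{eq:M} it fixes the limit of $M_{\theta_*}$, while it multiplies the limit of $A^k$ by $e^{ik\phi}$. The limiting trace must vanish, proving \eqref{eq:gauge}.

Call a bounded random vector $x\in\mathbb R^n$ \emph{escaped} if $u^\top f(\Sigma')x\to0$ for every continuous $f$. By \eqref{eq:gauge}, the vectors $A^kf(\Sigma')u$ with $k\ge1$ are escaped. For escaped $x$, dominated convergence in \eqref{eq:E} gives $|Ex|\to0$. Since $V$ preserves norms, this implies
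\[
V(0,x)=(0,x)+o(1),\qquad B(0,x)=(0,Ax)+o(1).
\]
As $Be_1=(J_{11},Au)$, induction yields
\begin{equation}\label{eq:orbit}
B^ke_1=\Big(J_{11}^k,\ \sum_{j=1}^kJ_{11}^{k-j}A^ju\Big)+o(1).
\end{equation}
The first coordinate, together with \eqref{eq:J11}, proves \eqref{eq:auto}. Gauge invariance would force these autocorrelations to vanish. Above $\lambda_c$, the symmetry is thus broken in the direction $v$, while it survives in the bulk.

To find the eigenvalues of $J$, let $\Delta_k=\tr J^k-\tr J'^k$. By telescoping,
\[
\tr B^k-\tr B_0^k=\sum_{j=0}^{k-1}\tr\big[(V-1)B_0^{k-1-j}B^jB_0\big].
\]
Split $V-1$ into its first row, the remainder $(0,u)e_1^\top$ of its first column, and $-(0\oplus E)$. By \eqref{eq:E}, the last term is an absolutely convergent integral of rank-one matrices. In each rank-one piece, the row vector asymptotically annihilates escaped vectors. Except in the first row, the column vector has the form $(0,f(\Sigma')u)$. The product $B_0^{k-1-j}B^jB_0$ sends this to an escaped vector, up to $o(1)$, so these pieces contribute $o(1)$. By \eqref{eq:orbit}, the first row contributes
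\[
\sum_{j=0}^{k-1}(1-z)^{(k-1-j)/2}J_{11}^j\,\big(J_{11}-\sqrt{1-z}\big)+o(1)=J_{11}^k-(1-z)^{k/2}+o(1).
\]
Since $\tr B_0^k=(1-z)^{k/2}+\tr J'^k$, we obtain
\begin{equation}\label{eq:Delta}
\Delta_k=(s\rho)^k+o(1).
\end{equation}

Consider now
\[
\frac{\det(1-\zeta J)}{\det(1-\zeta J')}=\det\big[1-\zeta\,(1-\zeta(0\oplus A))^{-1}(B-0\oplus A)\big].
\]
The spectral radius of $c$ is $\sqrt g$. Strong convergence and submultiplicativity therefore give $\|A^k\|\le C\|J'^k\|\le C_\epsilon(\sqrt g+\epsilon)^k$ for all $k$, with probability tending to one. In particular, $J'$ has no outlying eigenvalue. The trace norm of $B-0\oplus A$ is bounded, by \eqref{eq:tracenorm} below. Hence the ratio is analytic and uniformly bounded on each compact subset of $|\zeta|<g^{-1/2}$. On the unit disk it equals $\exp(-\sum_k\Delta_k\zeta^k/k)$, which is $1-s\rho\zeta+o(1)$ by \eqref{eq:Delta} and \eqref{eq:tracenorm}. Vitali's theorem extends this convergence to the larger disk. By Hurwitz's theorem, $J$ has exactly one outlier, near $s\rho$, if $\rho>\sqrt g$, and none otherwise. A lone outlier of a real matrix is real. This completes the proof of Result 2.

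For Result 3, take $\lambda>\lambda_c$. By part (d), equation \eqref{eq:Delta} also holds under $\Prob_0$. From \eqref{eq:D},
\begin{equation}\label{eq:ratio}
\log\frac{D(J)}{D(J')}=-\sum_{k\ge1}\frac{2\Delta_k\tr J'^k+\Delta_k^2+\Delta_{2k}}{2k}.
\end{equation}
Part (d) and \eqref{eq:tracenorm} allow us to pass to the limit term by term, which gives
\[
\W=\frac{1-\rho^2}{\sqrt{1-h(0)}}\,\det(1-s\rho J')+o(1).
\]
Expanding in principal minors shows that this determinant has mean one and second moment $\sum_k\binom nk k!\,(g\rho^2/N)^k\le(1-g)^{-1}$. By uniform integrability, $\E_0\W\to(1-\rho^2)/\sqrt{1-h(0)}$. The truncated density of $\Lambda$ is therefore
\[
(1+o(1))\sqrt{\frac N{4\pi}}\;\frac{z^2}{(1-y)\rho}\;e^{-NI_0(\lambda)},
\]
locally uniformly for $\lambda>\lambda_c$. Integrating from $\lambda$ to $\lambda+\epsilon$ divides this, asymptotically, by $NI_0'=Nz^2/2g$. The rest of the tail is negligible by Result 1, and \eqref{eq:sharp} follows.

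\section{Discussion}

In this model, a dominant principal component need not come from an outlying eigenvalue of the weights. Between $\lambda_+$ and $\lambda_c$ it carries no temporal correlation at all. By \eqref{eq:edge}, this window has width less than one at every gain. Between $\lambda_c$ and $\lambda_o$ the component has the autocorrelation of a single unit with self-coupling $\pm\rho$, but that coupling lies inside the disk of the circular law and produces no outlier. Near instability this second window is wide: by \eqref{eq:lambdao}, $\lambda_o/\lambda_+\to(1+\sqrt2)/2$.

The rate function is bounded. Its supremum $\frac12(g^{-1}-1+\log g)$ agrees with the rate at which the spectral radius exceeds one \cite{blo}. Equation \eqref{eq:I0} says that any finite variance $\lambda\ge\lambda_c$ is cheaper than instability by exactly $1/(2g\lambda)$.

Zavatone-Veth \cite{zv} asked how the Lyapunov equation relates to perpetuities, in which the weights are redrawn at every step \cite{gbl,ks}. Equation \eqref{eq:jac} gives a link at finite $N$. If the factor $D(J)$ is dropped, the resulting density of $\Sigma$ is the diagonal of the transition density of the Markov chain $S\mapsto1+JSJ^\top$ with fresh weights.

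Our proofs use the Gaussian density, and are not uniform as $g\uparrow1$. We have not determined the prefactor for $\lambda\le\lambda_c$. It also remains to be seen whether the three regimes persist in continuous time, where the stationary covariance is not gauge invariant.

\appendix

\section{Concentration estimates}\label{app}

This appendix proves the Lemma of Section~\ref{sec:rate}. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, and put $q=(1-1/\lambda_3)^{1/2}$.

\subsection{Distance to a typical network}

In this subsection $J$ has size $N$ or $N-1$, with entries of variance $g/N$. If $\Lambda(J)\le\lambda_3$, then \eqref{eq:lyap} gives $\|\Sigma^{-1/2}J\Sigma^{1/2}\|\le q$, so $\|J^k\|\le\sqrt{\lambda_3}\,q^k$. For two such matrices, telescoping gives
\begin{equation}\label{eq:lip}
\|J^k-\tilde J^k\|_2\le Ckq^k\|J-\tilde J\|_2,\qquad\|\Sigma-\tilde\Sigma\|_2\le C\|J-\tilde J\|_2 .
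\end{equation}

We use two known facts. First, $J$ converges strongly to $c$ \cite{schultz}. Along any sequence with this property, $(J,\Sigma)$ converges strongly to $(c,\sigma)$, because the series \eqref{eq:lyap} converges uniformly in large $N$ \cite[App.~A]{zv}. Second, $\det(1-\zeta J)$ converges in law, locally uniformly on $|\zeta|<g^{-1/2}$, to a random analytic function without zeros \cite{bcg}. Cauchy's estimate for its logarithm then shows that $|\tr J^k|\le Ck$ for all $k$, with probability at least $3/4$.

A diagonal argument now yields sets $\mathcal T_N$ of probability at least $1/2$, on which this trace bound holds, such that every sequence drawn from them converges strongly to $c$. Let $d(J)$ be the Frobenius distance from $J$ to $\mathcal T_N$. The Gaussian isoperimetric inequality \cite{ledoux} states that the $x$-neighborhood of a set of probability $\Phi(t)$ has probability at least $\Phi(t+x\sqrt{N/g})$, where $\Phi$ is the standard normal distribution function. In particular,
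\begin{equation}\label{eq:conc}
\Prob(d>x)\le e^{-Nx^2/2g}.
\end{equation}
If $\Lambda(J)\le\lambda_3$, then \eqref{eq:lip} and the Hoffman--Wielandt inequality give
\begin{equation}\label{eq:count}
\#\{\text{eigenvalues of }\Sigma\text{ above }\lambda_1\}\le Cd^2,\qquad|\tr J^k|\le Ck(1+\sqrt N\,d).
\end{equation}

\subsection{Proof of part (a)}

The truncation estimate follows from \eqref{eq:conc} and \eqref{eq:count} in size $N$. For the lower tail, note that on $\mathcal T_N$ a fixed positive fraction of the covariance eigenvalues exceed $\lambda_+-\epsilon/2$. By \eqref{eq:lip} and the Hoffman--Wielandt inequality, $\Lambda\le\lambda_+-\epsilon$ forces $d^2\ge N/C$, and \eqref{eq:conc} applies.

For the upper tail, suppose that $\Lambda(J)\le\lambda-\epsilon$ and $\|\tilde J-J\|\le\eta$. Then $\tilde J\Sigma\tilde J^\top\preceq\Sigma-1+\lambda(2\eta+\eta^2)$. Iterating this inequality gives
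\[
\Lambda(\tilde J)\le\frac{\lambda-\epsilon}{1-\lambda(2\eta+\eta^2)}\le\lambda
\]
for a small fixed $\eta$. So the $\eta$-neighborhood of $\{\Lambda>\lambda\}$ is contained in $\{\Lambda>\lambda-\epsilon\}$. Since $\Prob(\Lambda>\lambda)\to0$, isoperimetry shows that this neighborhood has probability at least $2\Prob(\Lambda>\lambda)$, which is the claim.

\subsection{The ratio of Jacobians}

From now on $d=d(J')$ and $\lambda\in[\lambda_2,\lambda_3]$. Let $\Pi$ be the spectral projection of $\Sigma'$ onto $[1,\lambda_1]$. On its range $P\succeq\lambda_2-\lambda_1$, so \eqref{eq:E} gives
\[
\|\Pi E\Pi\|_1\le C\int_0^\infty\frac{\lambda_3+t}{\sqrt t\,(\lambda_2-\lambda_1+t)^2}\,dt\le C .
\]
The matrix $V-1$ differs from $-(0\oplus\Pi E\Pi)$ by a matrix of rank at most $2(r+1)$ and norm at most $4$. Since $\|A\|,\|B\|\le q$, it follows that
\begin{equation}\label{eq:tracenorm}
\|B-0\oplus A\|_1\le C(1+r),\qquad|\Delta_k|\le C(1+r)kq^k .
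\end{equation}
Where $\W>0$, we have $r\le\min(Cd^2,\sqrt N)\le CN^{1/4}d$. Inserting \eqref{eq:count} and \eqref{eq:tracenorm} into the identity \eqref{eq:ratio}, we find there that
\begin{equation}\label{eq:Y}
Y^{-1}\le\frac{D(J)}{D(J')}\le Y,\qquad Y=\exp\big[C(1+\sqrt N\,d+N^{3/4}d^2)\big].
\end{equation}
The variable $Y$ depends only on $J'$. By \eqref{eq:conc}, each fixed moment of $Y$ stays bounded as $N\to\infty$.

\subsection{Proof of parts (b)--(d)}

For fixed $\theta\ge0$, define $\Prob_\theta$ like $\Prob_0$, but with $M_\theta$ in place of $M$. For any event $\mathcal A$,
\begin{equation}\label{eq:tilt}
\E_0[\W;\mathcal A]=\E_\theta\big[\W\,e^{N\theta|u|^2/2}\det(1+\theta M)^{-1/2};\mathcal A\big].
\end{equation}
Since $\|M^{-1}\|\le\lambda_3/g$, the eigenvalues of $M_\theta$ are bounded below. Given $J'$, the variable $|u|^2$ is a sum of independent squared Gaussians, and the sum of two of them already has density at most $CN$. With \eqref{eq:Y}, this gives $\E_\theta\W^{3/2}\le CN$. By H\"older's inequality,
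\begin{equation}\label{eq:holder}
\E_\theta[\W;\mathcal A]\le CN\,\Prob_\theta(\mathcal A)^{1/3}.
\end{equation}

For the upper bound, take $\theta=\theta_*$ and use $|u|<1$ in \eqref{eq:tilt}. The determinant is at least one, so by \eqref{eq:conc} and \eqref{eq:holder} the event $d>N^{1/4}$ contributes at most $e^{-N^{3/2}/C}$. If $d\le N^{1/4}$ and $\Lambda(J')<\lambda$, then by \eqref{eq:lip} the normalized moments of \eqref{eq:iso} differ by $O(d/\sqrt N)=o(1)$ from those at a point of $\mathcal T_N$. Thus the spectral distribution of $M^{-1}$ converges to the law of $m^{-1}$, uniformly on this event. The function $\log(1+\theta/x)$ is nonnegative and lower semicontinuous, so $N^{-1}\log\det(1+\theta M)\ge\tau[\log(1+\theta m)]-o(1)$. Altogether,
\begin{equation}\label{eq:upper}
\E_0[\W;\mathcal A]\le e^{-NR(\lambda)+o(N)}\,\Prob_{\theta_*}(\mathcal A)^{1/3}+e^{-N^{3/2}/C}.
\end{equation}

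For the lower bound, take $\theta>\theta_*$ and restrict \eqref{eq:tilt} to $J'\in\mathcal T_N$. There $d=r=0$, the matrix $M$ is bounded, and $N^{-1}\log\det(1+\theta M)\to\tau[\log(1+\theta m)]$. Under $\Prob_\theta$ we have $|u|^2\to h(\theta)<1$, and $\W\ge1/C$ whenever $|u|<1$. Therefore
\[
\liminf N^{-1}\log\E_0\W\ge\tfrac12\big\{\theta h(\theta)-\tau[\log(1+\theta m)]\big\}.
\]
Letting $\theta\downarrow\theta_*$ and using $\theta_*h(\theta_*)=\theta_*$ gives $-R(\lambda)$. This proves (b).

By (b) and \eqref{eq:upper}, an event that is exponentially rare under $\Prob_{\theta_*}$ is also exponentially rare under the weighted law. One such event is $d>\epsilon$, for any fixed $\epsilon>0$. Hence $d\to0$, which implies strong convergence. If $d\le\epsilon$ with $\epsilon$ small and $\Lambda(J')<\lambda$, then $\Sigma'\preceq\lambda_1$ by \eqref{eq:lip}, so $M$ is bounded. Bernstein's inequality for Gaussian quadratic forms then shows that a fixed deviation of $u^\top Xu$ from $N^{-1}\tr(M_{\theta_*}X)$ is exponentially rare too. This proves (c).

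If $h(0)<1$, then $\theta_*=0$, so the same estimates hold under $\Prob_0$ itself. They show that $|u|^2>(1+h(0))/2$ is exponentially rare, and by \eqref{eq:holder} this event contributes $o(1)$ to $\E_0\W$. Off this event $\W\le CY$, which is bounded in $L^2$. Thus $\W$ is uniformly integrable. The bound on $\tr J'^k$ follows from \eqref{eq:conc} and \eqref{eq:count}, which completes (d).

\end{document}
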